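# Recovering the Nonterminals of Almost Every Weighted Context-Free Grammar from Quotients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional learners assume that the nonterminals of the target grammar can be built from quotients of the target language. We prove the weighted form of this assumption for all grammars in Chomsky normal form, with at least two letters and weights in a field of characteristic 0, that meet an explicit nondegeneracy condition. Each nonterminal is then obtained from the letters and finitely many quotients of the generated series by linear combination, concatenation, and star. For every number of nonterminals, the condition holds for almost all weightings of the full set of productions, and for almost all probabilistic weightings. With rational weights and an exact weight oracle, a distributional learner identifies almost all grammars of a given size in the limit. Degenerate grammars, which include many sparse ones, are not covered.

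**Keywords:** Grammatical inference · Weighted context-free grammars · Quotients · Rational closure · Skew fields

## 1 Introduction

The subject of this paper is the relation between the nonterminals of a grammar and what an oracle for the whole grammar can reveal. A distributional learner names each nonterminal by an expression over *quotients* of the target, the quotient by $(u,v)$ being what remains of the target between the prefix $u$ and the suffix $v$. This lets it test each production separately against the oracle. Kanazawa [8] presents three such learners, following Kanazawa and Yoshinaka [9,10]. The most liberal one allows all Boolean and regular operations in its expressions.

That suitable expressions exist is an assumption, and some context-free languages violate it [10]. Kanazawa [8] remarks that, apart from an obvious inclusion, it is unclear whether anything general connects nonterminals with quotients. The difficulty is that placing a string between $u$ and $v$ does not force it to be a constituent. The oracle answers for all parses at once.

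We take up the question for weighted grammars, where the oracle returns the total weight of a string. Here the difficulty is at its worst. When every production has a nonzero weight, every bracketing of every string contributes. Nevertheless, we show that the assumption is true of almost all such grammars. If a grammar in Chomsky normal form is *nondegenerate*, a condition on its binary productions, its start weights, and two of its letters, then **each of its nonterminals is a regular expression, with scalar coefficients, in the letters and the quotients of the generated series** (Theorem 7). Two letters suffice, however many nonterminals there are. With two or more nonterminals, linear combinations of quotients almost never suffice (Proposition 8).

The proof looks at the quotients by $b, ab, aab, \dots$. Their generating function is an algebraic function of a commuting variable $t$, with noncommuting coefficients. We continue it from $t=0$ to $t=\infty$, where the different parses separate by order of magnitude, and read off a nonterminal from one coefficient. The point is that this continuation uses only arithmetic operations on finitely many quotients.

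The result falls short of a theorem about all grammars. Whether every series generated by a weighted grammar has some grammar with this property remains open here, and we obtain nothing new about unweighted languages. We also give no bound on the size of the expressions, so the learner of Section 3.3 has polynomial update time but no guarantee of data efficiency.

Earlier work on recovering weighted grammars from strings has pursued other questions. Hsu, Kakade, and Liang [7] test identifiability numerically and give estimators for restricted models. Bailly et al. [1] pose a low-rank matrix completion problem. Clark and Fijalkow [3] recover grammars in which, among other conditions, each nonterminal has a terminal of its own. On the algebraic side, Wechler [13] characterizes context-free series through finitely generated algebras closed under quotients, but the generators need not come from the series itself. Over one letter, a positive answer is implicit in Furstenberg's equation for the tail of an algebraic series [6].

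We begin with weighted automata and the operations that will replace linear combination (Section 2), and then turn to context-free grammars (Section 3).

## 2 Rational Operations on Series

Fix a finite alphabet $\Sigma$ and a field $\mathbb K$ of characteristic 0. A *series* is a function $f\colon\Sigma^*\to\mathbb K$. The series form an algebra $\mathcal S$ under pointwise linear operations and concatenation, $(gh)(w)=\sum_{w=w'w''}g(w')h(w'')$. We regard scalars and letters as series. A series $g$ is *proper* if its constant term $g(\varepsilon)$ is 0, and it is invertible in $\mathcal S$ exactly when it is not proper. Since $g^*=(1-g)^{-1}$ for proper $g$, inversion and star are interchangeable.

The quotient $u\backslash f/v$ is the series $w\mapsto f(uwv)$, and $\mathrm{Quot}(f)$ is the set of all quotients of $f$. Quotients of products obey

$$w\backslash(gh)=(w\backslash g)\,h+\sum_{w=w'w'',\ w''\neq\varepsilon}g(w')\,(w''\backslash h),\tag{1}$$

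$$(gh)/w=g\,(h/w)+\sum_{w=w'w'',\ w'\neq\varepsilon}(g/w')\,h(w'').\tag{2}$$

For a weighted automaton, the relation between states and quotients is classical [2]. Each $u\backslash f$ is a linear combination of the series computed from the states, with the forward vector of $u$ as coefficients. In a minimal automaton the forward vectors span the whole space, so each state is a linear combination of quotients.

For grammars we need more operations. If $\mathcal Q\subseteq\mathcal S$, let $\mathrm{Rat}(\mathcal Q)$ be the least subalgebra that contains $\mathcal Q$ and the letters and is closed under inversion of nonproper series. The *rational closure* of $f$ is

$$\mathrm{Cl}(f)=\mathrm{Rat}(\mathrm{Quot}(f)).$$

This is the weighted counterpart of the extended regular closure of [8,10], with subtraction in place of complement and with no counterpart of intersection. It has the same locality: for $g\in\mathrm{Cl}(f)$, the value $g(w)$ is computed from values $f(uw'v)$, where $w'$ is a substring of $w$ and $(u,v)$ ranges over a fixed finite set.

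We use two simple facts.

(a) If a square matrix over $\mathrm{Rat}(\mathcal Q)$ has an invertible constant term, then it has an inverse over $\mathrm{Rat}(\mathcal Q)$. Gaussian elimination with nonproper pivots produces the inverse.

(b) If $c\backslash q$ and $q/c$ lie in $\mathrm{Rat}(\mathcal Q)$ for all $q\in\mathcal Q$ and $c\in\Sigma$, then $\mathrm{Rat}(\mathcal Q)$ is closed under quotients. This follows by induction from (1), (2), the identity $c\backslash g^{-1}=-g(\varepsilon)^{-1}(c\backslash g)\,g^{-1}$, and its mirror image. In particular, $\mathrm{Cl}(f)$ is closed under quotients.

Our main proof will leave $\mathrm{Cl}(f)$ in two ways, by using scalars from a larger field and by dividing by proper series. We show now that neither does any harm.

**Scalars.** Let $\mathbb K_0$ be a subfield of $\mathbb K$, and suppose that $g$ and the members of $\mathcal Q$ take values in $\mathbb K_0$ and that $g\in\mathrm{Rat}(\mathcal Q)$. Fix a construction of $g$ from $\mathcal Q$. Its scalars, together with the reciprocals of the constant terms of the series it inverts, generate a finitely generated $\mathbb K_0$-algebra. All intermediate series take values in this algebra. Reducing modulo a maximal ideal leaves $g$ and $\mathcal Q$ unchanged, and by the Nullstellensatz it gives a construction of $g$ over a finite extension $\mathbb K_1$ of $\mathbb K_0$.

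Let $1=\zeta_1,\dots,\zeta_d$ be a basis of $\mathbb K_1$ over $\mathbb K_0$, and let $\mathcal B_0$ be $\mathrm{Rat}(\mathcal Q)$ formed over $\mathbb K_0$. The algebra $\bigoplus_j\mathcal B_0\zeta_j$ is closed under inversion. Indeed, if $h$ is a nonproper member of it, then $hh'=1$ is a linear system over $\mathcal B_0$ in the $d$ coordinates of $h'$. The constant term of this system is the matrix of multiplication by $h(\varepsilon)$, so (a) applies. Thus $g\in\bigoplus_j\mathcal B_0\zeta_j$, and comparing coordinates gives $g\in\mathcal B_0$.

**Lemma 1.** *If $g\in\mathrm{Rat}(\mathcal Q)$, and $g$ and the members of $\mathcal Q$ take values in a subfield $\mathbb K_0$, then $g$ can be constructed from $\mathcal Q$ using only scalars from $\mathbb K_0$.*

**Division.** We quote two results from Cohn [4].¹

(c) $\mathcal S$ embeds in a skew field $\mathcal D$, with $\mathbb K$ central, having the following property. If a square matrix of order $m+1$ over $\mathcal S$ is not invertible over $\mathcal D$, then it is the product of an $(m+1)\times m$ and an $m\times(m+1)$ matrix over $\mathcal S$.

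(d) Every element of the skew subfield of $\mathcal D$ generated by a subring $\mathcal B$ has the form $\nu M^{-1}\mu$, where the row $\nu$, the square matrix $M$, and the column $\mu$ are over $\mathcal B$, and $M$ is invertible over $\mathcal D$.

Let $\mathcal D_f$ be the skew subfield generated by $\mathrm{Cl}(f)$. We show that every series $g$ in $\mathcal D_f$ already lies in $\mathrm{Cl}(f)$. Write $g=\nu M^{-1}\mu$ as in (d), with $M$ of order $m$. The matrix on the left below has Schur complement 0, so by (c) it factors over $\mathcal S$:

$$\begin{pmatrix}M&\mu\\ \nu&g\end{pmatrix}=\begin{pmatrix}P\\ p\end{pmatrix}\begin{pmatrix}Q&q\end{pmatrix}.$$

Here $P$ and $Q$ are square of order $m$. They are invertible over $\mathcal D$ because $M=PQ$.

Let $\mathcal V$ be the span of the coordinate functionals $z\mapsto z_i(w)$ on rows $z\in\mathcal S^m$. Then $\mathcal S^m$ is the full dual of $\mathcal V$. The functionals $z\mapsto(zQ)_j(w)$ belong to $\mathcal V$, and their only common zero is $z=0$, so they span $\mathcal V$. Hence for each $i$ there are finitely many scalars $\lambda^i_{j,w}$ such that

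$$\sum_{j,w}\lambda^i_{j,w}\,(zQ)_j(w)=z_i(\varepsilon)\quad\text{for all }z.$$

Define an operation $\Theta$ on rows by $\Theta(z)_i=\sum_{j,w}\lambda^i_{j,w}\,z_j/w$, and apply it to matrices row by row. Put $U=\Theta(Q)$. By (2), there are finitely many scalars $\delta^i_{j,w}$, independent of $z$, with

$$\Theta(zQ)_i=(zU)_i+\sum_{j,\ w\ne\varepsilon}\delta^i_{j,w}\;z_j/w .$$

The constant term on the left is $z_i(\varepsilon)$ for every $z$. So all $\delta^i_{j,w}$ vanish and $U(\varepsilon)=I$, and we have $\Theta(zQ)=zU$.

It follows that $PU=\Theta(M)$ and $pU=\Theta(\nu)$ are over $\mathrm{Cl}(f)$. Replacing $P,p,Q,q$ by $PU,pU,U^{-1}Q,U^{-1}q$, we may assume that $P$ and $p$ are over $\mathrm{Cl}(f)$.

The mirror argument, applied to $P$, gives an operation $\Theta'$ on columns, made of left quotients, with $\Theta'(Pz)=U'z$. Here $U'=\Theta'(P)$ is over $\mathrm{Cl}(f)$ and $U'(\varepsilon)=I$. By (a), $q=U'^{-1}\Theta'(\mu)$ is over $\mathrm{Cl}(f)$. Therefore $g=pq\in\mathrm{Cl}(f)$.

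**Lemma 2.** *$\mathcal D_f\cap\mathcal S=\mathrm{Cl}(f)$ for every series $f$.*²

> ¹ Statement (c) says that $\mathcal S$ is a semifir and that $\mathcal D$ is its universal field of fractions [4, Sections 2.9 and 7.5]. For (d), see [4, Section 7.1].
>
> ² This is a relative form of Fliess's theorem on rational series in the free field [5], and it is closely related to the inertia theorem in [4, Section 2.9].

## 3 Context-Free Series

A *grammar* $G$ consists of $n$ nonterminals, weights $\omega(A\to BC)$ and $\omega(A\to c)$ in $\mathbb K$, and a column $\pi\in\mathbb K^n$ of start weights. A single start symbol corresponds to a unit vector $\pi$. Let $\gamma_c$ be the row $(\omega(A\to c))_A$, and for rows $y,z$ define

$$(y\cdot z)_A=\sum_{B,C}\omega(A\to BC)\,y_B\,z_C .$$

The nonterminals generate the unique row $X=(X_A)_A$ of proper series satisfying

$$X=\sum_{c\in\Sigma}c\,\gamma_c+X\cdot X,\tag{3}$$

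and $G$ generates $f=X\pi$. We say that $G$ has the *rational closure property* if every $X_A$ lies in $\mathrm{Cl}(f)$.

Define matrices $\Lambda(y)$ and $R$ by

$$\Lambda(y)_{CA}=\sum_B\omega(A\to BC)\,y_B,\qquad R_{BA}=\sum_C\omega(A\to BC)\,X_C .$$

Then $z\cdot X=zR$, and $y\cdot z=z\Lambda(y)$ whenever the entries of $y$ are central.

By (1) and (3), $c\backslash X=\gamma_c(I-R)^{-1}$, and there is a mirror formula for $X/c$. So (a) and (b) show that $\mathrm{Rat}(X)$ is closed under quotients, and

$$\mathrm{Cl}(f)\subseteq\mathrm{Rat}(X)\quad\text{for every grammar for }f.\tag{4}$$

The rational closure property says that equality holds. The nonterminals of such a grammar are thus indispensable: they are regular expressions in the nonterminals of *every* equivalent grammar.

Fix distinct letters $a$ and $b$. With a commuting variable $t$, put

$$x=\sum_{m\ge1}X(a^m)\,t^m,\qquad Z=\sum_{m\ge0}(a^mb\backslash X)\,t^m .$$

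The row $x$ is over $\mathbb K[[t]]$, and the row $Z$ is over $\mathcal S[[t]]$. From (3) we get

$$x=t\gamma_a+x\cdot x .\tag{5}$$

Applying (1) to (3) with $w=a^mb$ gives $Z=\gamma_b+Z\cdot X+x\cdot Z$, that is,

$$Z=\gamma_b\,(I-\Lambda(x)-R)^{-1}.\tag{6}$$

Call $G$ *nondegenerate* if $\gamma_a\neq0$ and the following holds over the algebraic closure of $\mathbb K$. For every nonzero row $\xi$ such that $\xi\cdot\xi$ is a scalar multiple of $\gamma_a$,

(i) $\Lambda(\xi)$ is invertible, and

(ii) the columns $\pi,K_\xi\pi,\dots,K_\xi^{n-1}\pi$ are linearly independent, where
$$K_\xi=\Lambda\big(\gamma_b\Lambda(\xi)^{-1}\big)\,\Lambda(\xi)^{-1}.$$

### 3.1 Examples

*Example 3.* Let $X_1=a+b+X_1^2$ and $X_2=a+2b+X_2^2$, and let $f=X_1+X_2$. Both entries of $x$ equal the series $\kappa=t+t^2+2t^3+\cdots$. For integers $m$, put $h_m=(1-X_1)^{-m}+2(1-X_2)^{-m}$. Then (6) reads $Z\pi=\sum_{m\ge0}\kappa^mh_{m+1}$, so

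$$h_0=3,\qquad h_1=b\backslash f,\qquad h_2=ab\backslash f,\qquad h_3=aab\backslash f-ab\backslash f .$$

The matrix $(h_{i+j})$, for $0\le i\le2$ and $-1\le j\le1$, is the product of a $3\times2$ and a $2\times3$ Vandermonde-type matrix. Their square blocks are invertible over $\mathcal D$, since $X_1\ne X_2$. Hence

$$3-X_1-2X_2=h_{-1}=\begin{pmatrix}h_0&h_1\end{pmatrix}\begin{pmatrix}h_1&h_2\\h_2&h_3\end{pmatrix}^{-1}\begin{pmatrix}h_0\\h_1\end{pmatrix}.$$

The matrix being inverted has a singular constant term, but Lemma 2 still puts $X_1+2X_2$ in $\mathrm{Cl}(f)$. Together with $f$, this gives both nonterminals. In effect, we have run the sequence of quotients backwards.

*Example 4.* For any $n$, let $X_i=i\,a+i^2\,b+X_i^2$ for $1\le i\le n$, and let all entries of $\pi$ be nonzero. If $\xi\neq0$ and $\xi\cdot\xi=\lambda\gamma_a$, then $\lambda\ne0$ and $\xi_i^2=\lambda i$. So $\Lambda(\xi)=\mathrm{diag}(\xi_1,\dots,\xi_n)$ is invertible and $K_\xi=\lambda^{-1}\mathrm{diag}(1,\dots,n)$. This grammar is nondegenerate.

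*Example 5.* If some nonterminal has no binary production, then $\Lambda(\xi)$ always has a zero column. A row $\xi$ as in the definition always exists, because $n-1$ quadrics in projective $(n-1)$-space have a common point. Such a grammar is therefore degenerate, whatever the weights of its productions.

Let us see that Example 4 is the typical case. Suppose $\gamma_a\ne0$. Degeneracy means that some nonzero $\xi$ annihilates both the $2\times2$ minors of the matrix with rows $\xi\cdot\xi$ and $\gamma_a$ and the product of the determinants in (i) and (ii). If we replace inverses by adjugates, these are polynomials with rational coefficients, homogeneous in $\xi$. By the main theorem of elimination theory [11], the existence of a nonzero common solution $\xi$ is expressed by polynomial equations in the weights. So the degenerate grammars form an algebraic set defined over $\mathbb Q$. Example 4 shows that it is not the whole space.

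Probabilistic grammars need a separate witness. They lie in the affine space of *normalized* grammars, where $\pi$ is the first unit vector and $\mathbf 1=\sum_c\gamma_c+\mathbf 1\cdot\mathbf 1$, with $\mathbf 1$ the row of ones. A change of basis $X\mapsto XP$ gives a new grammar for the same series. It conjugates $\Lambda(\xi)$ and $K_\xi$ by $P$ and replaces $\pi$ by $P^{-1}\pi$, so it preserves nondegeneracy.

In Example 4, choose complex numbers $z_i$ with $z_i=i+i^2+z_i^2$, and put $\pi_i=1/(nz_i)$. Choose an invertible $P$ with first column $\pi$ and with $zP=\mathbf 1$, which is possible since $z\pi=1$. The resulting complex grammar is normalized and nondegenerate. Hence some polynomial that vanishes on the degenerate grammars is not identically zero on the normalized ones.

**Proposition 6.** *For each $n$ and each alphabet with at least two letters, the degenerate grammars form a proper algebraic subset of the space of all grammars, and also of the space of normalized grammars. In particular, they have measure zero among real-weighted grammars and among probabilistic grammars.*

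It also follows that, for any grammar $G$ and any nondegenerate $G_0$ of the same size, the smoothed grammar $(1-\lambda)G+\lambda G_0$ is nondegenerate for all but finitely many $\lambda$.

### 3.2 Recovering the Nonterminals

Let $G$ be nondegenerate. We show that it has the rational closure property. By Lemma 1, we may assume that $\mathbb K$ is algebraically closed. Let

$$W=\{\,\ell\in\mathbb K^n\mid X\ell\in\mathrm{Cl}(f)\,\}.$$

This is a space of columns that contains $\pi$. By (ii), it suffices to find a row $\xi$ as in the definition of nondegeneracy such that $K_\xi W\subseteq W$.

**Step 1: a second expansion of $x$.** Let $\mathcal O$ be the subalgebra of $\mathbb K[[t]]$ generated by $t$ and the entries of $x$, and let $\mathbb F$ be its field of fractions. By (5), a derivation $\partial$ of $\mathbb F$ that vanishes on $\mathbb K(t)$ satisfies $\partial x-\partial x\cdot x-x\cdot\partial x=0$. The matrix of this linear system is the identity at $t=0$, so $\partial=0$. Thus $\mathbb F$ is a finite extension of $\mathbb K(t)$.

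Every place of $\mathbb F$ gives a $\mathbb K$-embedding $\iota\colon\mathbb F\to\mathbb K((s))$, and an element with no pole at any place is constant [12]. Choose a place at which $t$ has a pole. Since $\gamma_a\ne0$, equation (5) shows that $x$ has a pole there too:

$$\iota(x)=s^{-e}(\xi+O(s)),\qquad e\ge1,\quad \xi\ne0 .$$

Comparing the coefficients of $s^{-2e}$ in (5) shows that $\xi\cdot\xi$ is a scalar multiple of $\gamma_a$. So (i) and (ii) hold of $\xi$.

**Step 2: a common home for both expansions.** Put $\mathcal O_{\mathcal D}=\mathcal O\otimes_{\mathbb K}\mathcal D$. The inclusion $\mathcal O\subseteq\mathbb K((t))$ and the embedding $\iota$ induce ring homomorphisms

$$\iota_0\colon\mathcal O_{\mathcal D}\to\mathcal D((t)),\qquad \iota_\infty\colon\mathcal O_{\mathcal D}\to\mathcal D((s))$$

into skew fields of Laurent series in a central variable. Both are injective, as one sees by expanding in a $\mathbb K$-basis of $\mathcal D$. So $\mathcal O_{\mathcal D}$ is a domain. It is Noetherian by the Hilbert basis theorem, being a quotient of a polynomial ring over $\mathcal D$ in finitely many central variables. Hence it is an Ore domain [4, Section 0.7]. It has a skew field $\mathcal F$ of right fractions $rq^{-1}$, to which $\iota_0$ and $\iota_\infty$ extend as embeddings.

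The matrix $I-\Lambda(x)-R$ is over $\mathcal O_{\mathcal D}$. It is invertible over $\mathcal F$, because its image under $\iota_0$ is invertible. Fix $\ell\in W$ and let

$$\Phi=\gamma_b\,(I-\Lambda(x)-R)^{-1}\ell\ \in\mathcal F .$$

**Step 3: the coefficients stay in $\mathcal D_f$.** By (6), the coefficients of $\iota_0(\Phi)$ are the series $a^mb\backslash(X\ell)$. They lie in $\mathrm{Cl}(f)$ by (b).

Write $\Phi q=r$, with $q,r\in\mathcal O_{\mathcal D}$ and $q\neq0$. Let $(d_j)_j$ be a basis of $\mathcal D$ as a left vector space over $\mathcal D_f$, and expand

$$q=\sum_jq_jd_j,\qquad r=\sum_jr_jd_j,\qquad q_j,r_j\in\mathcal O\otimes_{\mathbb K}\mathcal D_f .$$

Then

$$\sum_j\big(\iota_0(\Phi)\,\iota_0(q_j)-\iota_0(r_j)\big)\,d_j=0 .$$

Each bracket has all its coefficients in $\mathcal D_f$, so each bracket is zero. Choosing $j$ with $q_j\ne0$, we get $\Phi=r_jq_j^{-1}$ in $\mathcal F$. Therefore

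$$\iota_\infty(\Phi)=\iota_\infty(r_j)\,\iota_\infty(q_j)^{-1}\in\mathcal D_f((s)).\tag{7}$$

**Step 4: reading off a coefficient.** Let $H=I-\Lambda(\iota(x))$, a matrix over $\mathbb K((s))$. By (i),

$$H^{-1}=-s^e\Lambda(\xi)^{-1}+O(s^{e+1}).$$

Since $R$ does not involve $s$, the geometric series for $(H-R)^{-1}$ converges, and

$$\iota_\infty(\Phi)=\gamma_bH^{-1}\ell+\gamma_bH^{-1}RH^{-1}\ell+O(s^{3e}).$$

The first term has scalar coefficients. Put $\eta=\gamma_b\Lambda(\xi)^{-1}$, and note that $\eta R=\eta\cdot X=X\Lambda(\eta)$. The coefficient of $s^{2e}$ in the second term is then

$$\eta R\,\Lambda(\xi)^{-1}\ell=X\Lambda(\eta)\Lambda(\xi)^{-1}\ell=XK_\xi\ell .$$

By (7), $XK_\xi\ell$ lies in $\mathcal D_f$. It is a series, so by Lemma 2 it lies in $\mathrm{Cl}(f)$. Thus $K_\xi\ell\in W$, as required.

**Theorem 7.** *Every nondegenerate grammar has the rational closure property. In particular, for each $n$ and each alphabet with at least two letters, almost all real-weighted grammars and almost all probabilistic grammars with $n$ nonterminals have it.*

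Could linear combinations do the job, as they do for automata? Suppose that $G$ is nondegenerate and, in addition,

(iii) $z\mapsto z\cdot\xi$ is invertible for every $\xi$ as in (i), and

(iv) the rows $X(a),\dots,X(a^n)$ are linearly independent.

Both conditions hold in Example 4 and are invariant under change of basis. By the argument for Proposition 6, (i)–(iv) hold together outside a proper algebraic subset of either space. We may again take $\mathbb K$ algebraically closed.

Put $x^{u,v}=\sum_mX(ua^mv)\,t^m$, so that $x^{\varepsilon,\varepsilon}=x$. For $uv\ne\varepsilon$, classifying the top split in (3) gives

$$x^{u,v}=\gamma_{uv}+x^{u,\varepsilon}\cdot x^{\varepsilon,v}+\sum_{u=u'u''}X(u')\cdot x^{u'',v}+\sum_{v=v'v''}x^{u,v'}\cdot X(v''),$$

where $u',u'',v',v''$ are nonempty and $\gamma_{uv}=0$ unless $|uv|=1$.

Consider any place at which $x$ has a pole. As in Step 1, its leading coefficient $\xi$ is subject to (i) and (iii). So the inverses of the linear maps $z\mapsto z-x\cdot z$ and $z\mapsto z-z\cdot x$ have no pole there. Using these inverses when $u$ or $v$ is empty, we see by induction on $|uv|$ that $x^{u,v}$ is over $\mathbb F$ and has no pole at that place.

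Now suppose that $X\ell=\lambda f+\sum_{uv\ne\varepsilon}\lambda_{u,v}\,(u\backslash f/v)$, with a finite sum. Restricting to $a^*$ gives

$$x(\ell-\lambda\pi)=\sum\lambda_{u,v}\,x^{u,v}\pi .$$

The right side has no pole where $x$ has one, and the left side has none elsewhere. So this function is constant, and it vanishes at $t=0$. By (iv), $\ell=\lambda\pi$.

**Proposition 8.** *For almost all real-weighted or probabilistic grammars with $n$ nonterminals and at least two letters, the only linear combinations of nonterminals that lie in the linear span of $\mathrm{Quot}(f)$ are the multiples of $f$.*

### 3.3 Algorithm

We now adapt the learner of [8] to weights. The target $f_*$ is a proper series over $\mathbb Q$. The learner receives an enumeration $w_1,w_2,\dots$ of its support and may ask for the exact value $f_*(w)$ of any string.

*Expressions* are built from query atoms $(u,v)^{\triangleleft}$, letters, and 1, using addition, subtraction, product, inversion, and extraction of the constant term. The atom $(u,v)^{\triangleleft}$ denotes $u\backslash f_*/v$, and by convention the inverse of a proper series is 0. We write $[\![e]\!]$ for the denotation of $e$. Expressions contain no scalar parameters, but they can denote every scalar in the field generated by the values of the target. Let $\mathcal E_k(J)$ be the set of expressions with at most $k$ operations whose query atoms come from $J\subseteq\Sigma^*\times\Sigma^*$.

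A finite set $N$ of expressions is *closed on* $E\subseteq\Sigma^*$ if, for every $e\in N$, the series $[\![e]\!]$ is proper and there are scalars such that

$$[\![e]\!]=\sum_{c\in\Sigma}\omega(e\to c)\,c+\sum_{e',e''\in N}\omega(e\to e'e'')\,[\![e']\!]\,[\![e'']\!]\tag{8}$$

holds at all strings in $E$. This takes the place of the validity of productions in [8]. A union of closed sets is closed, so every finite set has a greatest closed subset. For finite $E$, it is found by repeatedly deleting any expression that is not proper or for which the linear system (8) has no solution.

Below, $\mathrm{Sub}$ and $\mathrm{Con}$ collect the substrings and the contexts of a set of strings, and $w'_i$ is the $i$th string in length-lexicographic order.³

**Algorithm 1:** Learner for weighted context-free grammars.

```
Parameter: A positive integer k
Data: An enumeration w_1, w_2, … of the support of f_*; an oracle for f_*
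Result: A sequence of grammars G_1, G_2, …

E_0 := {ε};  J_0 := {(ε,ε)};
for i = 1, 2, … do
    E_i := E_{i-1} ∪ Sub({w_i, w'_i});
    N_i := the greatest subset of 𝓔_k(J_{i-1}) closed on E_i;
    if (ε,ε)◁ ∈ N_i then
        J_i := J_{i-1};
        output the grammar with nonterminals N_i and start symbol (ε,ε)◁,
          taking the weights from the reduced row echelon forms of (8),
          with free unknowns set to 0;
    else
        J_i := Con(E_i);  output a grammar for 0;
    end
end
```

> ³ The strings $w'_i$ serve to test (8) outside the support, where weights of opposite signs may cancel.

For fixed $k$, there are polynomially many expressions, and each is evaluated on $E_i$ by dynamic programming over substrings. An update therefore takes time polynomial in the total size of the examples and the oracle's answers.

Suppose that some set $N_*\subseteq\mathcal E_k(\Sigma^*\times\Sigma^*)$ contains $(\varepsilon,\varepsilon)^{\triangleleft}$ and is closed on $\Sigma^*$. If the test in the algorithm failed infinitely often, $J_i$ would eventually contain all the contexts used in $N_*$. From then on $N_*\subseteq N_i$ and the test would succeed, a contradiction.

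So $J_i$ stabilizes. After that, the sets $N_i$ decrease and stabilize. Then the nonempty affine solution spaces of (8) decrease and stabilize, and with them the output. Since every string eventually enters $E_i$, the final weights satisfy (8) everywhere. The proper solution of (3) is unique, so each nonterminal $e$ of the final grammar generates $[\![e]\!]$.

If $f_*$ has a grammar with the rational closure property, a suitable $N_*$ consists of $(\varepsilon,\varepsilon)^{\triangleleft}$ and one expression for each nonterminal.

**Theorem 9.** *If $f_*$ has a grammar over $\mathbb Q$ with the rational closure property, then for every sufficiently large $k$, Algorithm 1 converges to a grammar for $f_*$ with that property.*

So far $k$ may depend on the weights. We close by showing that one value serves almost all grammars of a given size. Let $\theta$ be coordinates on the space of all grammars, or of normalized grammars, with $n$ nonterminals. Treat them as indeterminates, so that we have a single grammar over $\mathbb Q(\theta)$, generating a series $f$. It is nondegenerate by Proposition 6.

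By Theorem 7 and (4), $\mathrm{Cl}(f)=\mathrm{Rat}(\mathcal Q)$ for a finite set $\mathcal Q$ of quotients, which we take to contain $f$. Let $\mathbb K_0$ be the field generated by the values of $f$. By Lemma 1, each $c\backslash q$, for $c\in\Sigma$ and $q\in\mathcal Q$, can be constructed from $\mathcal Q$, the letters, and scalars in $\mathbb K_0$ by sum, product, and inversion. Fix such constructions, and let $V$ be the finite set consisting of $\mathcal Q$, the letters, and all the series occurring in them.

Write $\bar g=g-g(\varepsilon)$. We claim that for each $g\in V$, the series $\bar g$ is a $\mathbb K_0$-linear combination of letters and products $\bar g_1\bar g_2$ with $g_1,g_2\in V$. This is clear for scalars and letters. For $q\in\mathcal Q$, we have

$$\bar q=\sum_{c}q(c)\,c+\sum_c c\,\overline{c\backslash q}.$$

The claim passes to sums, and it passes to products by the identity

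$$\overline{gh}=g(\varepsilon)\,\bar h+h(\varepsilon)\,\bar g+\bar g\,\bar h .$$

For an inverse $h=g^{-1}$, the left side is 0, and we solve for $\bar h$. This proves the claim.

Choose an expression for each $\bar g$ that never inverts a proper series, using $(\varepsilon,\varepsilon)^{\triangleleft}$ for $\bar f=f$. These expressions form a set $N_*$ that is closed on $\Sigma^*$. Let $\Delta(\theta)$ be the product of the denominators of the weights in (8) and of the numerators and denominators of all the constant terms that get inverted. Every series involved takes values in $\mathbb Q[\theta,1/\Delta]$. Substituting rational values of $\theta$ with $\Delta(\theta)\ne0$ commutes with all the operations and preserves (8). So the same $N_*$ is closed for each of these targets, and the argument for Theorem 9 applies.

**Theorem 10.** *For each $n$ and each alphabet with at least two letters, there is a $k$ such that Algorithm 1, given an exact weight oracle, identifies in the limit the series of every grammar over $\mathbb Q$ with $n$ nonterminals whose weights lie outside a fixed proper algebraic subset. The same holds within the space of normalized grammars.*
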